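\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\RN}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{\LARGE \bf Shape Recovery from Uncalibrated Visual Angles\\ for Moving Circular Robots of Unknown Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study teams of disks or balls in which some robots observe the apparent size of others. The radii are unequal and unknown, and each sensing link reports an unknown strictly increasing function of the visual angle. Neither bearings nor odometry are used. For at least $D+2$ robots in dimension $D\ge2$, we prove that noise-free readings over an arbitrarily small open set of configurations determine each generic configuration in that set, up to similarity, if and only if the sensing graph is globally rigid. These are the same graphs that are needed with exact range sensors. In the plane, we also give a Laman-type condition for recovering the link lengths up to a common factor. For analytic sensors, one generic trajectory with two frequencies can replace the open set. When only the $n$ radii are unknown, we characterize the directed sensing graphs that determine their ratios and show that $n$ generic snapshots suffice.
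\end{abstract}

\section{INTRODUCTION}
A team of mobile robots can hold a prescribed shape only if its measurements say what its shape is. Rigidity theory identifies the sensing graphs for which they do, and it underlies many distributed formation controllers \cite{Oh2015}.

A camera does not measure range, but it does measure how large a neighbor looks. Chan, Jayawardhana, and Garcia de Marina \cite{Chan2021} observed that the angle subtended by a circular robot is a monotone function of its distance. For robots of equal radius, they built on this a gradient law that is locally exponentially stable and keeps neighbors from colliding. The elevation angles of \cite{Chen2022} play a similar role.

The common radius matters because it gives all links the same conversion from angle to distance. Real robots differ in size, and inexpensive lenses distort. Small disagreements between neighbors are known to deform a gradient-controlled formation and set it in motion \cite{Mou2016}, and estimators have been designed against constant biases \cite{Marina2015,Inconsistent2026}.

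Several works ask what geometry alone reveals when calibration is incomplete. For a single configuration, there are theories in which classes of edges share an unknown offset or scale \cite{Cao2020,Schulze2022,Cros2024,Dewar2024}. Ordinal embedding allows an unknown monotone function, but it is the same for all pairs, and uniqueness is obtained as the number of points grows \cite{Kleindessner2014,Arias2017}. Closest in spirit are the results that globally rigid graphs can be reconstructed from unlabeled, but exact, edge lengths \cite{GTT2019,GGJ2022}, and the study of linear symmetries of measurement varieties \cite{Gkioulekas2020}.

Here the team is finite, the graph may be sparse, and every link has its own unknown monotone characteristic. A link can therefore only tell whether its neighbor looks larger at one instant than at another, and different links cannot be compared. We use the fact that the robots move while these characteristics stay fixed. Our main contribution is the following:
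\textit{for at least $D+2$ robots in dimension $D\ge2$, such comparisons, collected over any connected open set of configurations, determine all its generic shapes exactly when the sensing graph is globally rigid. The loss of all calibration thus costs no additional link.}

The results are uniqueness statements for pooled, noise-free data. We do not propose a distributed estimator or a new feedback law. Nor do we settle which graphs determine unknown radii from a single snapshot.

Section~\ref{sec:prelim} collects the rigidity theory that we need, and Section~\ref{sec:setup} states the problem. Section~\ref{sec:main} proves the two main theorems. Section~\ref{sec:data} treats smaller data sets, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:concl} concludes.

\textit{Notation.} A list of real numbers is \emph{generic} if it is algebraically independent over $\mathbb{Q}$. Almost every list is generic. For vectors indexed by edges, products, powers, and exponentials are taken entrywise, and $\partial_e$ is the derivative in the entry $e$. Congruences and similarities include reflections.

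\section{PRELIMINARIES}\label{sec:prelim}
\subsection{Stresses and circuits}
Let $\G=(\mathcal V,\E)$ be a connected simple graph with $n$ vertices and $m$ edges. Throughout, $D\ge2$ and $n\ge D+2$. For a configuration $p=(p_1,\dots,p_n)\in\RN^{Dn}$ and an edge $e=\{i,j\}$, put
\[
z_e=p_j-p_i,\qquad d_e(p)=\norm{z_e},\qquad s_e(p)=\norm{z_e}^2 .
\]
At a generic configuration no two edges are parallel.

The rigidity matrix $R(p)$ is half the Jacobian of $s=(s_e)_{e\in\E}$. A \emph{stress} is a vector $\omega$ with $\omega^\top R(p)=0$, that is,
\begin{equation}\label{eq:stress}
\sum_{j:\{i,j\}\in\E}\omega_{ij}(p_j-p_i)=0\qquad\text{for all } i .
\end{equation}
Since $R(p)p=s(p)$, every stress satisfies $\sum_e\omega_es_e(p)=0$.

A \emph{circuit} is a minimal set $C$ of edges whose rows in $R(p)$ are dependent at generic $p$. It has at least three edges. The relation ``equal or in a common circuit'' partitions $\E$ into \emph{components}, whose ranks add up to the rank of $R(p)$. If there is only one component, $\G$ is \emph{$M$-connected}. For $D=2$, Laman's theorem \cite{Laman1970} shows that $C$ is a circuit exactly when $|C|=2|\mathcal V(C)|-2$ and $|F|\le2|\mathcal V(F)|-3$ for every nonempty proper subset $F$ of $C$.

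The polynomial relations among the squared lengths of a circuit $C$ are the multiples of one \emph{circuit polynomial} $P_C$ \cite{Rosen2020}. It is irreducible and homogeneous, has rational coefficients, and involves every edge of $C$. Near a generic $p$, the stresses supported on $C$ are the multiples of
\begin{equation}\label{eq:grad}
\omega^C(p)=\nabla P_C(s(p)),
\end{equation}
and no entry of this vector on $C$ vanishes. These vectors span all stresses.

Two local facts follow from the constant rank theorem at a generic $p$.
\begin{itemize}
\item[(L1)] Every zero of $P_C$ close to $(s_e(p))_{e\in C}$ is realized by a configuration close to $p$.
\item[(L2)] If $p'$ is close to $p$, and the vector $a$ is constant on each component and has entries close to $1$, then $a\,s(p')$ is realized by a configuration close to $p$.
\end{itemize}
For (L2), the local image of $s$ is a manifold contained in the product of the local images for the components. The two have equal dimension, so they coincide near $s(p)$. Each factor admits small dilations.

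\subsection{Global rigidity}
The graph $\G$ is \emph{globally rigid} in $\RN^D$ if, for generic $p$, every $q$ with $s(q)=s(p)$ is congruent to $p$. We use the following published results.
\begin{itemize}
\item[(G1)] This property holds for all generic $p$ or for none. If it holds, each generic $p$ has a stress $\omega$ such that every solution $v\in\RN^{Dn}$ of $\sum_j\omega_{ij}(v_j-v_i)=0$, $i\in\mathcal V$, is an affine image of $p$ \cite{Connelly2005,GHT2010}.
\item[(G2)] A globally rigid graph is $(D+1)$-connected \cite{Hendrickson1992} and $M$-connected \cite{GGJ2022}.
\item[(G3)] If a graph has minimum degree at least $D$ and $p$ is generic, then no nonzero symmetric matrix $Q$ satisfies $z_e^\top Qz_e=0$ on all edges \cite{Connelly2005}.
\item[(G4)] For $D=2$, a $3$-connected circuit is globally rigid. Every other circuit equals $(C_1\cup C_2)\setminus\{e\}$, where $C_1$ and $C_2$ are smaller circuits sharing only an edge $e$ and its two endpoints \cite{Berg2003,Connelly2005}.
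\end{itemize}
In the plane, global rigidity is equivalent to $3$-connectivity together with redundant rigidity \cite{Jackson2005}.

\section{PROBLEM SETUP}\label{sec:setup}
Robot $j$ is a ball in $\RN^D$ with center $p_j$ and unknown radius $r_j$. From the center of robot $i$, it subtends the angle $\theta_{ij}$ given by
\begin{equation}\label{eq:angle}
\sin\tfrac12\theta_{ij}=\frac{r_j}{\norm{p_j-p_i}} .
\end{equation}
On each edge of $\G$, one endpoint observes the other and reports a strictly increasing function of this angle. The reading on edge $e$ is thus
\[
y_e=\varphi_e(d_e),
\]
where $\varphi_e$ is strictly decreasing, fixed in time, and unknown. We do not assume that it is continuous.

The team visits the configurations of a nonempty connected open set $\Omega\subset\RN^{Dn}$, on which the robots are disjoint and the designated neighbors are visible. The graph is known, and readings taken at the same instant are recorded together. An \emph{explanation} of the data consists of strictly decreasing functions $\psi_e$ and an arbitrary map $\Phi:\Omega\to\RN^{Dn}$ such that
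\[
\psi_e\big(d_e(\Phi(p))\big)=\varphi_e\big(d_e(p)\big)\qquad\text{for all } e\in\E,\ p\in\Omega .
\]

\noindent\textbf{Uncalibrated Shape Recovery Problem:} Find the graphs for which every explanation has the following properties.
\begin{itemize}
\item \textit{Distances are determined:} there is one $\kappa>0$ with $d_e(\Phi(p))=\kappa\, d_e(p)$ for all $e\in\E$ and $p\in\Omega$.
\item \textit{Shape is determined:} $\Phi(p)$ is similar to $p$ for every generic $p\in\Omega$.
\end{itemize}

Each set $s_e(\Omega)$ is an open interval. An explanation defines on it the function $f_e(\sigma)=[\psi_e^{-1}(\varphi_e(\sqrt\sigma))]^2$, which is strictly increasing and hence positive. Write $f(s)=(f_e(s_e))_e$. Then $s(\Phi(p))=f(s(p))$, and so
\begin{equation}\label{eq:recal}
P_C\big(f(s(p))\big)=0\quad\text{for all circuits $C$ and } p\in\Omega .
\end{equation}
We call any family of positive, strictly increasing functions satisfying \eqref{eq:recal} a \emph{recalibration} on $\Omega$.

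\section{SELF-CALIBRATION FROM VISUAL ANGLES}\label{sec:main}
We first show that a recalibration is analytic near almost every configuration. It therefore converts dilation of the explained formation into an infinitesimal recalibration of the true one. Classifying these leaves only power laws, which a curvature argument then excludes.

\subsection{Regularity of a recalibration}
Call $p\in\Omega$ \emph{good} if it is generic, every $f_e$ is continuous at $s_e(p)$, and $\partial_eP_C(f(s(p)))\ne0$ for all circuits $C$ and all $e\in C$. The next proof uses a standard way of spreading regularity through a functional equation; see \cite{Jarai2005}.

\begin{lemma}\label{lem:reg}
Let $f$ be a recalibration on $\Omega$. Almost every $p\in\Omega$ is good. If $p$ is good and $C$ is a circuit, then each $f_e$ with $e\in C$ is analytic near $s_e(p)$ and has positive derivative there. Moreover, the functions $g_e=f_e/f_e'$ satisfy
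\begin{equation}\label{eq:tangent}
\sum_{e\in C}\omega^C_e(p')\,g_e\big(s_e(p')\big)=0
\end{equation}
for all $p'$ near $p$.
\end{lemma}

\begin{proof}
Write $P=P_C$ and let $e\in C$. Since $P$ and $\partial_eP$ are coprime, some nonzero polynomial $S$ in the variables of $C\setminus\{e\}$ vanishes at all their common zeros. The functions in $f$ are injective and measurable. By Fubini's theorem and induction on the number of variables, the zero set of $S\circ f$ is null. The map $p\mapsto(s_{e'}(p))_{e'\in C\setminus\{e\}}$ is a submersion almost everywhere, so the preimage of this set is null too. A monotone function has countably many discontinuities. Hence almost every $p$ is good.

Let $p$ be good. Choose an open box $W'\subset\RN^C$ around $f(s(p))$ and an open box $W$ around $s(p)$, such that $f(W)\subset W'$ and no partial derivative of $P$ vanishes on either box. On the zero set of $P$ in either box, each coordinate is an analytic function of the others. Let $Z$ be the zero set in $W$. By (L1), we may take $W$ so small that $P\circ f=0$ on $Z$.

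Fix three distinct edges $a,b,c\in C$ and a point $\sigma\in Z$. The monotone function $f_b$ is differentiable almost everywhere. By moving only $\sigma_b$ and $\sigma_c$ within $Z$, we can arrange that $f_b$ is differentiable at $\sigma_b$. Now move only $\sigma_a$ and $\sigma_b$ within $Z$. Along this curve, $\sigma_b$ is an analytic function of $\sigma_a$, and $f_a(\sigma_a)$ is an analytic function of $f_b(\sigma_b)$. Thus $f_a$ is differentiable at $\sigma_a$. As $a$ and $\sigma$ were arbitrary, $f$ is differentiable at every point of $Z$.

The gradient of $P\circ f$ is normal to $Z$, so there is a scalar $\mu(\sigma)$ with
\begin{equation}\label{eq:normal}
f_e'(\sigma_e)\,\partial_eP(f(\sigma))=\mu(\sigma)\,\partial_eP(\sigma),\qquad e\in C .
\end{equation}
Consider the curve in $Z$ through $\sigma$ on which only $\sigma_a$ and $\sigma_c$ vary. On it,
\[
f_a'(\sigma_a)=f_b'(\sigma_b)\,\frac{\partial_bP}{\partial_aP}(f(\sigma))\,\frac{\partial_aP}{\partial_bP}(\sigma).
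\]
The constant $f_b'(\sigma_b)$ is nonzero, since otherwise $f_a$ would be constant on an interval. Hence $\mu\ne0$, and all derivatives in \eqref{eq:normal} are positive. On the same curve, $\sigma_c$ is analytic in $\sigma_a$, and $f_c(\sigma_c)$ is analytic in $f_a(\sigma_a)$. The last display is therefore an ordinary differential equation for $f_a$ with analytic right-hand side, and $f_a$ is analytic.

Finally, $P$ is homogeneous, so $\sum_ef_e(\sigma_e)\,\partial_eP(f(\sigma))=0$ on $Z$. Substituting \eqref{eq:normal} and \eqref{eq:grad} gives \eqref{eq:tangent}.
\end{proof}

\subsection{Infinitesimal recalibrations}
Equation \eqref{eq:tangent} is linear in the unknown functions. We solve it using the classical projective invariance of stresses \cite{Crapo1982}.

\begin{lemma}\label{lem:inf}
Let $C$ be a circuit and let $p$ be generic. Suppose that functions $g_e$, analytic near $s_e(p)$, satisfy \eqref{eq:tangent} near $p$. Then
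\[
g_e(\sigma)=\rho\,\sigma+c_e\qquad(e\in C)
\]
near $s_e(p)$, for constants $c_e$ and one common constant $\rho$.
\end{lemma}

\begin{proof}
\textit{First}, we use linear images. A stress of $p'$ is also a stress of $(Ap_1',\dots,Ap_n')$. Hence, for $p'$ near $p$ and all symmetric $Q=A^\top A$ near the identity,
\begin{equation}\label{eq:ridge}
\sum_{e\in C}\omega^C_e(p')\,g_e\big(z_e'^\top Qz_e'\big)=0 .
\end{equation}
At $p'=p$, the linear forms $\ell_e(Q)=z_e^\top Qz_e$ are pairwise nonproportional. Fix $e$. For each $e'\ne e$, differentiate \eqref{eq:ridge} once in a direction that annihilates $\ell_{e'}$ but not $\ell_e$, as is usual for ridge functions \cite{Diaconis1984}. Only the term of $e$ survives, so $g_e$ is a polynomial.

Thus \eqref{eq:ridge} is a polynomial identity in $Q$, and its homogeneous parts vanish separately. Fix $k\ge1$, and let $b_e$ be the coefficient of $\sigma^k$ in $g_e$. Taking $Q=\eta\eta^\top$ gives
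\begin{equation}\label{eq:hom}
\sum_{e\in C}\omega^C_e(p')\,b_e\,(\eta^\top z_e')^{2k}=0\qquad\text{for all }\eta\in\RN^D .
\end{equation}

\textit{Next}, we use projective images. Write $\omega=\omega^C(p)$. Choose $\eta$ such that the numbers $x_i=\eta^\top p_i$ are distinct, and put $x_{ij}=x_j-x_i$. For small $t$, let
\[
h_i=1-tx_i,\qquad p_i'=p_i/h_i .
\]
We have $h_ih_j(p_j'-p_i')=h_i(p_j-p_i)+t\,x_{ij}\,p_i$. By \eqref{eq:stress}, the numbers $\omega_{ij}h_ih_j$ form a stress of $p'$, which is a nonzero multiple of $\omega^C(p')$. Also $\eta^\top(p_j'-p_i')=x_{ij}/(h_ih_j)$. With $w=1/t$, equation \eqref{eq:hom} becomes
\begin{equation}\label{eq:poles}
\sum_{\{i,j\}\in C}\frac{\omega_{ij}\,b_{ij}\,x_{ij}^{2k}}{\big[(w-x_i)(w-x_j)\big]^{2k-1}}=0 .
\end{equation}
This holds for all large $w$, and hence identically in $w$.

\textit{Finally}, we examine the pole at $w=x_i$. Only the edges at $i$ contribute to it. With $u=w-x_i$, their sum is
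\[
-u^{1-2k}\sum_j\omega_{ij}b_{ij}\,x_{ij}\,(1-u/x_{ij})^{1-2k}.
\]
All Taylor coefficients of $(1-u)^{1-2k}$ are positive. The absence of a pole therefore means that
\begin{equation}\label{eq:moments}
\sum_j\omega_{ij}b_{ij}\,x_{ij}^{1-l}=0\qquad\text{for } 0\le l\le2k-2 .
\end{equation}

If $k\ge2$, take $l=2$. Then $\sum_j\omega_{ij}b_{ij}/\eta^\top(p_j-p_i)$ vanishes as a rational function of $\eta$. Its terms have poles on distinct hyperplanes, so every $b_{ij}$ is zero.

If $k=1$, take $l=0$. As $\eta$ ranges over a dense set, \eqref{eq:moments} says that $(b_e\omega_e)_{e\in C}$ is a stress. It must be a multiple of $\omega$, so all $b_e$ are equal.
\end{proof}

The constants $c_e$ cannot always be excluded, as an example in Section~\ref{sec:examples} shows. We exclude them under the following hypothesis.

\smallskip
\noindent\textbf{(H)} Either $\G$ is globally rigid in $\RN^D$, or $D=2$ and $\G$ is $M$-connected.
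\smallskip

By (G2), the graph is $M$-connected in both cases.

\begin{lemma}\label{lem:shift}
Assume (H). If a constant vector $c\in\RN^m$ is orthogonal to $\omega^C(p)$ for all circuits $C$ and all $p$ in a nonempty open set, then $c=0$.
\end{lemma}

\begin{proof}
By \eqref{eq:grad}, the assumption consists of polynomial identities in $p$. So $c$ is orthogonal to every stress of every generic configuration.

Suppose that $\G$ is globally rigid. Near a generic $p$, the matrix $R$ has constant rank and $c$ lies in its column space. Hence there is a smooth $v$ with $R(p')v(p')=c$. As in \cite{Connelly2005}, we differentiate this identity in a direction $\delta$ and multiply by a stress $\omega$ of $p$. This yields
\[
\sum_{\{i,j\}\in\E}\omega_{ij}(\delta_j-\delta_i)^\top(v_j-v_i)=0\qquad\text{for all }\delta .
\]
By (G1), $v(p)$ is an affine image of $p$. Consequently there is a symmetric matrix $Q_p$ with $c_e=z_e^\top Q_pz_e$ on all edges.

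Fix a vertex $i$ and a neighbor $j$. By (G2), the graph $\G-i$ has minimum degree at least $D$. By (G3), its edges determine $Q_p$. Thus $Q_p$ does not change when $p_i$ alone is moved to another generic position. The quadratic form $(p_j-p_i)^\top Q_p(p_j-p_i)$ then equals $c_{ij}$ for a dense set of $p_i$. This forces $Q_p=0$, and so $c=0$.

For the second case of (H), it suffices to treat one circuit $C$ in the plane. We use induction on its size. If $C$ is $3$-connected, the first case applies by (G4).

Otherwise write $C=(C_1\cup C_2)\setminus\{e\}$ as in (G4). Let $\omega^1$ and $\omega^2$ be the stresses of $C_1$ and $C_2$, normalized to equal $1$ on $e$. Then $\omega^1-\omega^2$ is a stress of $C$, so the two rational functions
\[
\chi_k=\sum_{e'\in C_k\setminus\{e\}}c_{e'}\,\omega^k_{e'}\qquad(k=1,2)
\]
are equal. Each depends only on the vertices of its own circuit, so their common value depends only on the endpoints of $e$. It is also invariant under similarities, and is therefore a constant $\chi$. Setting $c_e=-\chi$ makes $c$ orthogonal to the stress of each $C_k$. By induction, $c$ vanishes on both.
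\end{proof}

\subsection{Exclusion of power laws}
\begin{lemma}\label{lem:power}
Let $C$ be a circuit, $p$ a generic configuration, $a\in\RN^C$ a positive vector, and $\gamma>0$. Suppose that $P_C(a\,s(p')^\gamma)=0$ for all $p'$ near $p$.
\begin{itemize}
\item[(i)] If no partial derivative of $P_C$ vanishes at $a\,s(p)^\gamma$, then $\gamma=1$.
\item[(ii)] If $\gamma=1$, then all entries of $a$ are equal.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Write $P=P_C$. Let $\Sigma$ be the set of positive zeros of $P$ at which no partial derivative vanishes. Use logarithmic coordinates $\lambda=\log\sigma$, and put $F(\lambda)=P(\exp\lambda)$ and $\tau=\nabla F$. At a point of $\Sigma$, consider for $t\in\RN$ the quadratic form
\[
B_t=\big(t\,\mathrm{diag}(\tau)-\nabla^2F\big)\big|_{\tau^\perp}.
\]
Let $T$ be the set of $t$ for which $B_t$ has nullity at least two at every point of $\Sigma$.

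The nullity of $B_t$ equals that of the matrix $t\,\mathrm{diag}(\tau)-\nabla^2F$ bordered by $\tau$, whose entries are polynomials in $\sigma$. A polynomial that vanishes at $s(p')$ for all $p'$ near $p$ is a multiple of $P$. Hence it is enough to test membership in $T$ at these points. We establish three properties of $T$.

\emph{The set $T$ is finite.} At a fixed point of $\Sigma$, the matrix $\mathrm{diag}(\tau)$ is invertible, so its restriction to a hyperplane has nullity at most one. The same is then true of $B_t$ for all but finitely many $t$.

\emph{The set $T$ contains $1$.} The matrix defining $B_1$ has entries $-\sigma_e\sigma_{e'}\partial_e\partial_{e'}P$. So $B_1$ has the same nullity as the Hessian of $P$ on the tangent space of $\Sigma$. The squared lengths of the linear images of $p'$ fill a neighborhood of $s(p')$ in the linear space
\[
L=\big\{(z_e'^\top Qz_e')_{e\in C}:\ Q\text{ symmetric}\big\},\]
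and $\dim L\ge2$. These images share their stress, so $\nabla P$ keeps its direction along $L$. Thus $L$ is in the kernel of the restricted Hessian.

\emph{The set $T$ is closed under multiplication by $\gamma$.} Put $\tilde\lambda=\gamma\lambda+\log a$. Near $\log s(p)$, both $F(\tilde\lambda)$ and $F(\lambda)$ have nonzero gradient, and the first vanishes wherever the second does. So $F(\tilde\lambda)=\beta(\lambda)F(\lambda)$ with $\beta$ smooth and nonzero. On $F=0$, differentiation gives $\gamma\tau(\tilde\lambda)=\beta\tau(\lambda)$. It also gives $\gamma^2\nabla^2F(\tilde\lambda)=\beta\nabla^2F(\lambda)$ on the common tangent space. Therefore
\[
\gamma^2B_t(\tilde\lambda)=\beta\,B_{\gamma t}(\lambda),
\]
and $t\in T$ implies $\gamma t\in T$.

The finite set $T$ thus contains $1,\gamma,\gamma^2,\dots$, which forces $\gamma=1$.

(ii) The polynomial $P(a\sigma)$ is a multiple of $P(\sigma)$ of the same degree, hence a constant multiple. So $\sum_e\alpha_e\log a_e$ has the same value for all monomials $\sigma^\alpha$ of $P$. It follows that $\sum_e(\log a_e)\,\sigma_e\,\partial_eP$ is a multiple of $P$. The functions $g_e(\sigma)=(\log a_e)\sigma$ then satisfy \eqref{eq:tangent}, and Lemma~\ref{lem:inf} applies.
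\end{proof}

\subsection{Characterization of the sensing graphs}
\begin{proposition}\label{prop:linear}
Under (H), every recalibration on $\Omega$ has the form $f_e(\sigma)=\kappa^2\sigma$ on $s_e(\Omega)$, with one constant $\kappa>0$ for all edges.
\end{proposition}

\begin{proof}
Let $p$ be good. Any two edges lie in a common circuit. By Lemmas~\ref{lem:reg} and~\ref{lem:inf}, we have $f_e/f_e'=\rho\sigma+c_e$ near $s_e(p)$, with the same $\rho$ for all edges. Since $s(p')$ is orthogonal to the stresses of $p'$, equation \eqref{eq:tangent} and Lemma~\ref{lem:shift} give $c=0$.

Hence $\rho>0$, and locally $f_e(\sigma)=a_e\sigma^{1/\rho}$. By Lemma~\ref{lem:power}, $\rho=1$ and all $a_e$ agree. In particular,
\begin{equation}\label{eq:ratio}
\frac{f_e(s_e(p))}{s_e(p)}=\frac{f_{e'}(s_{e'}(p))}{s_{e'}(p)}
\end{equation}
for all edges $e,e'$ and all $p$ in a dense subset of $\Omega$.

Now let $p\in\Omega$ be arbitrary and let $e\ne e'$. The map $(s_e,s_{e'})$ is a submersion at $p$, because each of the two edges has positive length and an endpoint outside the other. Its image thus contains an open rectangle $I\times I'$ around its value at $p$.

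By \eqref{eq:ratio}, the equality $f_e(\sigma)/\sigma=f_{e'}(\sigma')/\sigma'$ holds on a dense subset of this rectangle. It therefore holds at every pair of continuity points in it. So both ratios equal one constant at their continuity points, and by monotonicity on all of $I$ and $I'$. The ratios in \eqref{eq:ratio} are thus equal and locally constant on the connected set $\Omega$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $D\ge2$, let $\G$ be connected with $n\ge D+2$ vertices, and let $\Omega$ be as in Section~\ref{sec:setup}. The uncalibrated data on $\Omega$ determine the shape if and only if $\G$ is globally rigid in $\RN^D$. In that case they also determine the distances, so the similarity ratio is the same for all generic configurations.
\end{theorem}

\begin{proof}
Let $\G$ be globally rigid. By Proposition~\ref{prop:linear}, every explanation satisfies $s(\Phi(p)/\kappa)=s(p)$ on $\Omega$. For generic $p$, this makes $\Phi(p)/\kappa$ congruent to $p$.

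If $\G$ is not globally rigid, pick a generic $p\in\Omega$. By (G1), some $q$ with $s(q)=s(p)$ is not congruent to $p$, and hence not similar to it. Take $\psi_e=\varphi_e$ and $\Phi(p)=q$, and let $\Phi$ be the identity elsewhere.
\end{proof}

\begin{theorem}\label{thm:plane}
Let $D=2$, and let $\G$ be connected with $n\ge4$ vertices. The uncalibrated data determine the distances on every $\Omega$ as in Section~\ref{sec:setup} if and only if $\G$ is $M$-connected.
\end{theorem}

\begin{proof}
Sufficiency is Proposition~\ref{prop:linear}. If there are several components, multiply the squared lengths in one of them by $1+\varepsilon$. By (L2), this gives an explanation on a small neighborhood of a generic configuration.
\end{proof}

\begin{remark}
Suppose that (H) holds and each edge is observed from both ends. The second reading is a function of a distance that has already been determined, so it is calibrated as well. Over the ranges visited, all robots then measure distance in one common unit. The mismatch studied in \cite{Mou2016} is removed, and distance-based laws such as those of \cite{Sun2016} can be run within these ranges.
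\end{remark}

\section{REDUCING THE AMOUNT OF DATA}\label{sec:data}
An open set of configurations has $Dn$ parameters. Much less motion is needed when more is known about the sensors.

\subsection{Analytic sensors and one trajectory}
Call a sensor characteristic \emph{analytic} if it is real analytic, with negative derivative, on an open interval containing the distances that occur. The visual angle \eqref{eq:angle} is an example. An explanation of the readings along a trajectory $p(t)$ consists of characteristics $\psi_e$ and configurations $q(t)$ that reproduce them. Let $\mathbb T^2=\RN^2/\mathbb Z^2$.

\begin{theorem}\label{thm:traj}
Assume (H), with $D\ge2$ and $n\ge D+2$. There is a residual, hence dense, set of maps $\Gamma\in C^\infty(\mathbb T^2,\Omega)$ with the following property. Let $\nu$ be irrational, and let a team with analytic sensors follow
\[
p(t)=\Gamma(t,\nu t),\qquad t\ge0 .
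\]
Then every explanation with analytic sensors satisfies $d_e(q(t))=\kappa\,d_e(p(t))$ for all $e$ and $t$, with one $\kappa>0$. If $\G$ is globally rigid, $q(t)$ is similar to $p(t)$ whenever $p(t)$ is generic.
\end{theorem}

\begin{proof}
We first define the residual set. Fix a circuit $C$ and a multi-index $\alpha$. Consider all functions on configuration space of the form
\[
H=\partial^\alpha(P_C\circ f\circ s),
\]
where the $f_e$ are arbitrary smooth germs. At a given configuration, the $N$-jet of $H$ depends polynomially on at most $m(N+|\alpha|+1)$ Taylor coefficients of the $f_e$.

Fix these coefficients and suppose that $\nabla H\ne0$. Among the $N$-jets of surfaces $\Gamma$ through that configuration, the vanishing of the $N$-jet of $H\circ\Gamma$ imposes at least $N(N+3)/2$ independent conditions. Now let the coefficients and the configuration vary. The jets of surfaces that meet these conditions for some $H$ form a semialgebraic set of codimension at least
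\[
\tfrac12N(N+3)-m(N+|\alpha|+1).
\]
Choose $N$ so that this exceeds two. By Thom's jet transversality theorem \cite{Golubitsky1973}, a residual set of maps from a surface have $N$-jets that avoid a given finite union of submanifolds of codimension greater than two. Intersect these residual sets over the countably many pairs $(C,\alpha)$.

Take $\Gamma$ in the intersection, and take an explanation with analytic sensors. Each $f_e$ is analytic on an open interval containing all the values $s_e(p(t))$. For a circuit $C$, the function $F=P_C\circ f\circ s$ is analytic on a ball $U$ around $p(0)$. The line $(t,\nu t)$ is dense in $\mathbb T^2$, so $F\circ\Gamma=0$ on the open set $V=\Gamma^{-1}(U)$.

Suppose that $F\not\equiv0$. Choose a point of $\Gamma(V)$ at which the order of vanishing of $F$ is smallest. Then some $H=\partial^\alpha F$ vanishes on $\Gamma(V)$ and has nonzero gradient at that point. This contradicts the choice of $\Gamma$.

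Thus $f$ is a recalibration on $U$. Proposition~\ref{prop:linear} gives $f_e(\sigma)=\kappa^2\sigma$ on $s_e(U)$, and analyticity extends this to the whole interval.
\end{proof}

\subsection{Exact optics and finitely many snapshots}
Suppose now that the angles \eqref{eq:angle} are measured exactly and only the radii are unknown. Write $i\to j$ if robot $i$ observes robot $j$. We define circuits of arcs by ignoring directions. Two opposite arcs $e,e'$ also form a circuit, with polynomial $s_e-s_{e'}$.

The \emph{calibration graph} has the robots as vertices. It joins $j$ and $k$ when some circuit contains an arc into $j$ and an arc into $k$. A positive vector $r'$ is \emph{consistent} with a set of snapshots if, for each snapshot, some configuration of robots with radii $r'$ gives the same angles.

\begin{theorem}\label{thm:radii}
Let $D\ge2$, let the true radii $r$ be arbitrary, and let $p^1,\dots,p^n$ be jointly generic snapshots. If $r'$ is consistent with them, then $r_j'/r_j$ is constant on each connected component of the calibration graph. Conversely, every such $r'$ sufficiently close to $r$ is consistent. In particular, the radii are determined up to a common factor if and only if the calibration graph is connected.
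\end{theorem}

\begin{proof}
Put $a_e=(r_j'/r_j)^2$ for $e=(i\to j)$. Consistency means that each $a\,s(p^k)$ is realizable. Rescale $r'$ so that $r_1'=r_1$. The field $K=\mathbb Q(a)$ then has transcendence degree at most $n-1$.

Suppose that $p\mapsto P_C(a\,s(p))$ is a nonzero polynomial for some circuit $C$. It has coefficients in $K$ and vanishes at every snapshot. So each snapshot has transcendence degree at most $Dn-1$ over $K$. Together, the $Dn^2$ coordinates have transcendence degree at most
\[
n-1+n(Dn-1)=Dn^2-1
\]
over $\mathbb Q$, contradicting genericity.

Hence $P_C(a\,s(p))\equiv0$ for every $C$. By Lemma~\ref{lem:power}(ii), or directly for two opposite arcs, $a$ is constant on $C$. The converse follows from (L2).
\end{proof}

\section{EXAMPLES}\label{sec:examples}
\subsection{One additional link}
The formations in \cite{Chan2021} are minimally rigid in the plane. They have $2n-3$ edges and no circuit. Near a generic configuration their edge lengths vary independently, so uncalibrated readings do not determine the distances.

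One more link can suffice. Adding the second diagonal to the four-robot graph simulated in \cite{Chan2021} gives $K_4$, to which Theorem~\ref{thm:main} applies. For every $n\ge4$, the wheel is a $3$-connected circuit with $2n-2$ edges. Thus $2n-2$ is the least number of uncalibrated links that determine a planar shape.

Two copies of $K_4$ sharing an edge form an $M$-connected graph that is not globally rigid. Here the distances are determined, but one copy can be reflected in the shared edge.

\subsection{Limits of the results}
Theorem~\ref{thm:plane} fails in space. The graph $K_{5,5}$ is a circuit for $D=3$. Its stress is $\omega_{ij}=\xi_i\zeta_j$, where $\xi$ and $\zeta$ are the affine dependencies of its two sides \cite{Bolker1980}. The entries of this stress sum to zero. So $\sum_e\partial_eP_C$ is a multiple of $P_C$ of lower degree, and is zero. By (L1), $f_e(\sigma)=\sigma+\varepsilon$ gives an explanation near a generic configuration for small $\varepsilon$.

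Theorem~\ref{thm:traj} cannot hold for arbitrary motions. If every link length increases strictly along a trajectory, then any other trajectory with this property explains the same readings.

\section{CONCLUSIONS}\label{sec:concl}
For at least $D+2$ robots in dimension $D\ge2$, global rigidity is necessary and sufficient for uncalibrated visual angles, observed over an open set of configurations, to determine the generic shapes. Neither equal radii nor known lens characteristics are required. One generic two-frequency motion suffices for analytic sensors. With exact optics, $n$ generic snapshots determine the ratios of the radii precisely when the calibration graph is connected. Error bounds under noise and a distributed estimator remain open.

\end{document}
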